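# Implicit Acceleration of Randomized Polyak and Line-Search Step Sizes on Linear Classification with Non-Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Line-search and Polyak step sizes make gradient descent fast on linearly separable data. When only part of the data can be separated, their standard guarantee falls back to the $\tilde O(1/T)$ rate of a constant step size. We show that slight randomization squares this rate. Take either rule with parameter $c>1/2$, and multiply its steps by i.i.d. factors with a bounded, continuous, positive density on $(0,1)$. For line-search, this can be done by backtracking with random shrink factors. For linear models with the logistic or cross-entropy loss, on every fixed dataset and from every initialization, the excess loss is then almost surely at most $T^{-2+o(1)}$. This is the exponent of Nesterov's method, obtained without momentum or a designed schedule. The bound is asymptotic. It holds for the last iterate of line-search, and for the best iterate of the Polyak rule, which needs the infimum of the loss. If the data have a separable part, both methods converge in direction to its max-margin classifier. For line-search the exponent is tight: on a three-point dataset the excess loss is $T^{-2+o(1)}$, whereas deterministic halving gives $\Omega(1/T)$, in both cases from almost every initialization.

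## 1. Introduction

We study gradient descent (GD),

$$\theta_{t+1}=\theta_t-\eta_t\nabla f(\theta_t),\tag{1}$$

with $\eta_t$ chosen by Armijo line-search [3] or by Polyak's rule [12]. On separable data, the curvature of the logistic loss vanishes along with the loss, and both rules respond with growing steps [17]. Fan et al. [5] used this to prove that capped versions of the rules maximize the margin at rate $\tilde O(1/T)$. They also argued that line-search is preferable to normalized GD because it remains convergent on non-separable data. What the two rules achieve on such data was not analyzed. There are three reasons to ask.

1. Separability is fragile. One input that occurs with two labels destroys it, and this is typical of next-token prediction [15]. A general dataset consists of a separable part and an overlapping part [7].

2. When both parts are present, the infimum lies at infinity but the curvature does not vanish. Adaptivity to local smoothness then predicts bounded steps and an excess loss of order $1/T$.

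3. Step sizes can beat the $1/T$ rate if they follow a schedule built from the smoothness constant [1]. The appeal of line-search is that it needs no such information.

This leads to the following question:

*On **arbitrary data**, which classifier do **line-search** and **Polyak step sizes** select, and can they reach it polynomially faster than a constant step size?*

We answer it for the two rules with $c>1/2$ and a random multiplier, whose law may be concentrated arbitrarily close to one. Our contributions are:

1. On every dataset, the excess loss of the best iterate is almost surely at most $T^{-2+o(1)}$ (Theorem 5). For line-search, the best iterate is the last one. The iterates converge in direction to the max-margin classifier of the separable part, when there is one (Theorem 6).

2. On partially separable data, randomized line-search almost surely either converges geometrically or has exponent exactly $2$. We give a dataset on which the exponent is $2$, while deterministic halving has excess loss $\Omega(1/T)$, from almost every initialization (Theorem 7).

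3. We identify the mechanism. Both rules reduce to the same Markov chain. Along each Hessian eigendirection, this chain generates arcsine-distributed inverse step sizes, which accelerated schedules use by design.

## 2. Preliminaries

**Related Works** For separable data, see [14] on implicit bias and [5, 8, 17, 18] on large and adaptive steps. Ji and Telgarsky [7] analyzed GD on arbitrary data and obtained excess loss $\tilde O(1/T)$ with a constant step. We use their decomposition of the data, which was developed for next-token prediction in [15]. Our comparator arguments follow [6, 7, 17].

Momentum gives the rate $O(T^{-2})$ on smooth convex functions with a minimizer [11], and the silver schedule gives $O(T^{-1.27})$ [1]. Arcsine-distributed inverse steps accelerate GD on quadratics [9] and on coordinate-separable strongly convex functions [2], given bounds on the spectrum. Under fourth-order growth, interleaving short steps with Polyak steps gives nearly linear local convergence [4].

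Closest to our algorithms is the randomly relaxed exact line-search of Raydan and Svaiter [13]. Its speed-up on quadratics was observed numerically; see also [16]. The invariance of the Cauchy law in Lemma 2 is classical [10].

**Setup** Each of the $n$ examples contributes a finite list of vectors $Z_i\subset\mathbb R^d$, and

$$f(\theta)=\frac1n\sum_{i=1}^n\ln\Big(1+\sum_{z\in Z_i}e^{-\langle z,\theta\rangle}\Big).$$

The logistic loss has $Z_i=\{y_ix_i\}$. The cross-entropy loss has $Z_i=\{\operatorname{vec}((e_{y_i}-e_l)x_i^T):l\ne y_i\}$. We assume nothing about the data. Write $f^*=\inf f$, $\Delta=f-f^*$ and $g=\nabla f$. A subscript $t$ denotes evaluation at $\theta_t$.

Call $z\in Z:=\bigcup_iZ_i$ *separable* if some $u$ satisfies $\langle z,u\rangle>0$ and $\langle z',u\rangle\ge0$ for all $z'\in Z$. Let $Z^+$ be the set of separable vectors and $Z^0=Z\setminus Z^+$. Let $\Pi$ be the orthogonal projection onto $S=\operatorname{span}Z^0$, and put $g_S=\Pi g$ and $g_\perp=g-g_S$. The data are *partially separable* if $Z^+\neq\emptyset$ and $S\ne\{0\}$. When $Z^+\ne\emptyset$, the margin of the separable part is

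$$\gamma=\max_{u\in S^\perp,\ \|u\|\le1}\ \min_{z\in Z^+}\langle z,u\rangle,$$

and $u^*$ denotes the maximizer.

Let $\phi$ be $f$ with the terms $z\in Z^+$ deleted, and let $h=f-\phi$. By Lemma 9, $\phi$ has a unique minimizer $v^*$ in $S$, and $A=\nabla^2\phi(v^*)$ is positive definite on $S$. Inverses and eigenvalues of $A$ refer to $S$. There are $k$ distinct eigenvalues, with eigenspaces $E_\lambda$.

The symbols $C$, $O(\cdot)$ and $\asymp$ hide positive constants. These may depend on the data, the algorithm, $\theta_0$, and an accuracy parameter $\zeta$ where one is fixed.

**Adaptive Step Sizes** Define

$$\begin{aligned}
\texttt{GD-LS}:&\quad\bar\eta=\max\{\eta:\ f(\theta-\eta g)\le f(\theta)-c\eta\|g\|^2\},&&c\in(\tfrac12,1),\\
\texttt{GD-Polyak}:&\quad\bar\eta=\frac{\Delta}{c\|g\|^2},&&c>\tfrac12 .
\end{aligned}$$

These are the rules of [5], without a cap and with the true $f^*$. The methods stop if $g=0$. Since $f$ is convex and smooth, both satisfy

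$$1/C\le\bar\eta\le\Delta/(c\|g\|^2).\tag{2}$$

Unless stated otherwise, we run (1) with

$$\eta_t=\omega_t\bar\eta_t,\qquad\omega_t\text{ i.i.d. with a bounded, continuous, positive density on }(0,1).\tag{3}$$

For `GD-LS`, (3) does not require computing $\bar\eta$. Double a trial step until it violates the Armijo condition. Then multiply it by independent factors $U^\sigma$, with $U$ uniform on $(0,1)$ and $\sigma\in(0,1]$, until the condition holds. The exponential law is memoryless, so the output is $\omega\bar\eta$ with $\omega$ distributed as $U^\sigma$. Exact backtracking is the limit $\sigma\to0$.

**Limit Chain for the Analysis** When $Z^+\neq\emptyset$, we rescale $g_S$ as follows:

$$\texttt{GD-LS}:\ \xi=\frac{g_S}{\|g_\perp\|},\ \ \rho=2(1-c);\qquad
\texttt{GD-Polyak}:\ \xi=\frac{A^{-1/2}g_S}{\sqrt{2h}},\ \ \rho=\frac1{2c}.$$

In both cases $\rho\in(0,1)$. The *limit chain* on $S\setminus\{0\}$ is

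$$\xi_{t+1}=(I-\eta_tA)\xi_t,\qquad\eta_t=\omega_t\eta^\circ(\xi_t),\qquad\eta^\circ(\xi)=\rho\,\frac{1+\|\xi\|^2}{\langle\xi,A\xi\rangle}.\tag{4}$$

A step $\eta$ is *admissible* at $\xi$ if $0<\eta<\eta^\circ(\xi)$.

## 3. Convergence Results

**Reduction to the Limit Chain** The quantity $\delta=\sqrt{\bar\eta\Delta}$ measures how much progress one step can make. While it is small, both methods follow (4). The next lemma is proved in App. B.

**Lemma 1** *Let $Z^+\ne\emptyset$.*

*(a) If $\Delta\le1$, then $\bar\eta\ge1/(C(\|\xi\|^2+h))$ and $h\le\Delta\le Ch(1+\|\xi\|^2)$.*

*(b) There is $\delta_0>0$ such that $\delta\le\delta_0$ implies $\Delta\le1$, $\xi\ne0$ and $\bar\eta=(1+O(\delta))\eta^\circ(\xi)$. Moreover, for $0<\eta\le\bar\eta$, the values $\xi^+,h^+$ at $\theta-\eta g$ then satisfy*

$$\|\xi^+-(I-\eta A)\xi\|\le C\delta\eta\|\xi\|,\qquad|\ln(h^+/h)|\le C\delta.$$

**Long Steps** If $\|\xi\|\approx r\ll1$, the chain takes a step of order $r^{-2}$. A random step cancels one eigencomponent to precision $r$ with probability of order $r$. Cancelling all $k$ components in this way has probability about $r^k$, which gives no polynomial gain once $k\ge2$.

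The following identity removes this obstacle. While one component drives the chain, the logarithms of all components with smaller eigenvalues have exactly zero drift.

**Lemma 2** *Run (4) on a line in $E_\lambda$, with coordinate $w_t$ along a unit vector. The standard Cauchy law is stationary for $w_t$. Under it, $\ln|1-\eta_t\mu|$ is integrable for every $\mu>0$. Its mean is zero if $\mu\le\lambda/\rho$ and positive otherwise.*

Given $\lambda$, call another eigenvalue $\mu$ *neutral* if $\mu\le\lambda/\rho$, and *expanding* otherwise. Zero drift lets us shrink all neutral components together at a small cost in probability.

**Lemma 3** *There is a compact interval $\mathcal I\subset(0,\sqrt\rho/2]$ with the following property. For each eigenvalue $\lambda$ and each $\zeta>0$, there are $N$ and $M\ge1$ such that, from any $\xi_0\in E_\lambda$ with $\|\xi_0\|\in\mathcal I$, with probability greater than $e^{-\zeta M}$ the chain (4) satisfies*

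$$\|\xi_N\|\in\operatorname{int}\mathcal I,\qquad
\prod_{t<N}|1-\eta_t\mu|\ \begin{cases}<e^{-M}&\text{for all neutral }\mu,\\ >e^{M}&\text{for all expanding }\mu.\end{cases}$$

Both lemmas are proved in App. C. They leave only one component to be cancelled directly, at precision about $\sqrt h$. Let $\tau(\varepsilon)=\min\{t:\Delta_t\le\varepsilon\}$.

**Lemma 4** *Let $Z^+\ne\emptyset$, fix $\zeta\in(0,1/4)$, and let $\varepsilon$ be sufficiently small. At any time $t<\tau(\varepsilon)$, with conditional probability at least $\varepsilon^{1/2+2k\zeta}$, the iterates visit*

$$\mathcal O=\{\theta:\ \delta\ge\varepsilon^\zeta\text{ or }\Delta\le\varepsilon\}$$

*within $C\ln(1/\varepsilon)$ steps.*

**Rate and Implicit Bias** Let $\hat\theta_T$ be the iterate of least loss among $\theta_0,\dots,\theta_T$. For `GD-LS`, $\hat\theta_T=\theta_T$. Lemma 4 and the next two theorems are proved in App. D.

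**Theorem 5** *For every dataset and every $\theta_0$, `GD-LS` and `GD-Polyak` with $c>1/2$ and randomization (3) satisfy $\mathbb E\,\tau(\varepsilon)\le\varepsilon^{-1/2-o(1)}$ as $\varepsilon\to0$. Almost surely,*

$$f(\hat\theta_T)-f^*\le T^{-2+o(1)}.$$

**Theorem 6** *In the setting of Theorem 5, let $Z^+\ne\emptyset$ and $L_T=\ln(1/\Delta(\hat\theta_T))$. Almost surely,*

$$\|\Pi\hat\theta_T-v^*\|\le T^{-1+o(1)},\qquad\Big\|\theta_T-\frac{L_T}{\gamma}u^*\Big\|=O(\sqrt{L_T}).$$

*In particular, $\theta_T/\|\theta_T\|\to u^*$.*

**Tightness** The last theorem is proved in App. E.

**Theorem 7** *Consider `GD-LS` with $c\in(1/2,1)$.*

*(a) Under (3), on every partially separable dataset, almost surely either $\Delta_T$ decays geometrically or $\Delta_T=T^{-2+o(1)}$.*

*(b) Take the logistic loss on the examples $(e_1,+1),(e_1,-1),(e_2,+1)$ in $\mathbb R^2$. If the first coordinate of $\theta_0$ is nonzero, then under (3), $\Delta_T=T^{-2+o(1)}$ almost surely.*

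*(c) On the same data, let $\eta_t$ instead be the largest integer power of $2$ that satisfies the Armijo condition. Then $\Delta_T=\Omega(1/T)$, unless the first coordinate of $\theta_0$ lies in a fixed countable set.*

**Remark 8** *The $o(1)$ terms depend on the dataset and on the law of $\omega_t$, and we do not bound them explicitly. Unlike Nesterov's bound, Theorem 5 is therefore not uniform over problems. The bound on the direction in Theorem 6 is only logarithmic in $T$ when the loss decays polynomially.*

## 4. Conclusion

With $c>1/2$ and a random multiplier, line-search and Polyak step sizes attain the accelerated exponent on every linear logistic or cross-entropy problem, and they keep the implicit bias of GD. The gain comes from rare long steps that the rules produce on their own. Open questions include the range $c\le1/2$, the unrandomized rules from a random initialization, and a matching lower bound for the Polyak rule.

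## References

[1] J. Altschuler and P. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. *arXiv:2309.16530*, 2023.

[2] J. Altschuler and P. Parrilo. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. *arXiv:2412.05790*, 2024.

[3] L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific Journal of Mathematics*, 1966.

[4] D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. *arXiv:2409.19791*, 2024.

[5] C. Fan, R. Babanezhad, C. Thrampoulidis, M. Schmidt, and S. Vaswani. Implicit bias of Polyak and line-search step sizes on linear classification with separable data. *OPT Workshop*, 2025.

[6] Z. Ji, M. Dudík, R. Schapire, and M. Telgarsky. Gradient descent follows the regularization path for general losses. *COLT*, 2020.

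[7] Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.

[8] S. Kale, P. Manupriya, P. Marion, F. Bach, and A. Raj. Exponential convergence of (stochastic) gradient descent for separable logistic regression. *arXiv:2602.18946*, 2026.

[9] Z. Kalousek. Steepest descent method with random step lengths. *Foundations of Computational Mathematics*, 2017.

[10] G. Letac. Which functions preserve Cauchy laws? *Proceedings of the AMS*, 1977.

[11] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 1983.

[12] B. Polyak. *Introduction to Optimization*. 1987.

[13] M. Raydan and B. Svaiter. Relaxed steepest descent and Cauchy-Barzilai-Borwein method. *Computational Optimization and Applications*, 2002.

[14] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

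[15] C. Thrampoulidis. Implicit optimization bias of next-token prediction in linear models. *NeurIPS*, 2024.

[16] K. van den Doel and U. Ascher. The chaotic nature of faster gradient descent methods. *Journal of Scientific Computing*, 2012.

[17] S. Vaswani and R. Babanezhad. Armijo line-search can make (stochastic) gradient descent provably faster. *ICML*, 2025.

[18] J. Wu, P. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

## Appendix A. Auxiliary Lemmas

**Lemma 9** *The function $\phi$ is coercive on $S$ and strongly convex on bounded subsets of $S$, and $f^*=\phi(v^*)$. If $Z^+\ne\emptyset$, then also:*

*(a) $\gamma>0$ and $\gamma u^*\in\operatorname{conv}((I-\Pi)Z^+)$.*

*(b) Everywhere, $\|\nabla h\|+\|\nabla^2h\|\le Ch$ and $0<h\le C\max_{z\in Z^+}e^{-\langle z,\theta\rangle}$. In particular, $\ln h$ is Lipschitz.*

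*(c) On $\{\Delta\le1\}$,*

$$\|\Pi\theta-v^*\|^2\le C\Delta,\quad h\asymp\|g_\perp\|\asymp\max_{z\in Z^+}e^{-\langle z,\theta\rangle},\quad\Delta\le C(\|g_S\|^2+h),\quad\nabla^2f\succeq\Pi/C.$$

**Proof** Add the witnesses of all separable vectors. The sum $u$ is positive on $Z^+$ and nonnegative on $Z^0$, so it vanishes on $Z^0$. This gives $\gamma>0$. By hard-margin duality, $\gamma u^*$ is the minimum-norm point of the hull in (a).

Every nonzero $v\in S$ has $\langle z,v\rangle<0$ for some $z\in Z^0$. Otherwise $v+su$, for large $s$, would show that a vector of $Z^0$ is separable. Hence $\phi$ is coercive on $S$.

The Hessian of the $i$-th term of $f$ is the covariance of the distribution $p_z\propto e^{-\langle z,\theta\rangle}$ on $\{0\}\cup Z_i$. It dominates $p_0p_zzz^T$ for each $z\in Z_i$. The same holds for $\phi$ with $Z_i\cap Z^0$, which gives strong convexity on bounded sets.

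Next, $h=\frac1n\sum_i\ln(1+e^{b_i})$, where the sum is over $i$ with $Z_i\cap Z^+\neq\emptyset$ and

$$b_i=\ln\sum_{z\in Z_i\cap Z^+}e^{-\langle z,\theta\rangle}-\ln\Big(1+\sum_{z\in Z_i\cap Z^0}e^{-\langle z,\theta\rangle}\Big).$$

Each $b_i$ has bounded gradient and Hessian. The first two derivatives of $\ln(1+e^b)$ lie between $0$ and the function itself. This proves (b). It also shows $h(v^*+su^*)\to0$ as $s\to\infty$, so $f^*=\phi(v^*)$ and $\Delta=\phi-\phi(v^*)+h$.

On $\{\Delta\le1\}$, the vector $\Pi\theta$ is bounded and each $b_i$ is bounded above. Thus $\ln(1+e^{b_i})$ and its derivative in $b_i$ are both $\asymp e^{b_i}$. With $-\langle\nabla b_i,u^*\rangle\ge\gamma$, this gives the second claim of (c). The first and third follow from strong convexity of $\phi$ and $\nabla\phi=g_S+O(h)$. The fourth holds because $p_0$ and $p_z$, for $z\in Z_i\cap Z^0$, are bounded below. ∎

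**Lemma 10** *Let $0<\eta_t\le\bar\eta_t$ for all $t$, and put $\kappa=(2-1/c)/4$. If $\Delta(u)\le\kappa\Delta_t$, then*

$$\|\theta_{t+1}-u\|^2\le\|\theta_t-u\|^2-2\kappa\eta_t\Delta_t.\tag{5}$$

*Suppose $Z^+\ne\emptyset$. For a suitable $C_0$ and all $\varepsilon\le1$, (5) holds for $t<\tau(\varepsilon)$ with $u=u(\varepsilon):=v^*+\gamma^{-1}\ln(C_0/\varepsilon)u^*$. For $\varepsilon\le1/2$,*

$$\sum_{t<\tau(\varepsilon)}\eta_t\Delta_t\le C\ln^2(1/\varepsilon),\qquad\sup_{t\le\tau(\varepsilon)}\|\theta_t\|\le C\ln(1/\varepsilon).\tag{6}$$

**Proof** By convexity and (2), the squared distance changes by at most $-2\eta_t(\Delta_t-\Delta(u))+\eta_t\Delta_t/c$. This gives (5). Lemma 9(b) gives $\Delta(u(\varepsilon))\le\kappa\varepsilon$ for large $C_0$. Summing (5) gives (6). ∎

## Appendix B. Reduction to the Limit Chain

**Proof of Lemma 1** (a) For both rules, $\|g_S\|^2\le Ch\|\xi\|^2$. Lemma 9(c) then gives the bounds on $\Delta$.

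For `GD-Polyak`, the bound on $\bar\eta$ follows from $\Delta\ge h$ and $\|g\|^2\le Ch(\|\xi\|^2+h)$. For `GD-LS`, any Hessian $H$ of $f$ within distance one of $\theta$ satisfies

$$g^THg\le C(\|g_S\|^2+h\|g\|^2)\le C(\|\xi\|^2+h)\|g\|^2.$$

Also $\|g\|\le Ch(1+\|\xi\|)\le C(\|\xi\|^2+h)$. So, for a large enough constant, the step $1/(C(\|\xi\|^2+h))$ moves by at most one and satisfies the Armijo condition.

(b) By (2), $h\le\Delta\le C\delta^2$, $\|g\|\le C\delta$ and $\bar\eta\|g\|\le2\delta$. Part (a) gives $h\le C\delta^2(\|\xi\|^2+h)$. For small $\delta_0$ it follows that $h\le C\delta^2\|\xi\|^2$, so $\xi\ne0$.

For `GD-LS`, $\|g\|^2=(1+\|\xi\|^{-2})\|g_S\|^2$. For `GD-Polyak`, $\|g_S\|\asymp\sqrt h\|\xi\|$, so $h\le C\delta\|g_S\|$. In both cases

$$h\|g\|^2\le C\delta^2\|g_S\|^2.$$

On the segment from $\theta$ to $\theta-\bar\eta g$, the Hessian is $H=A+(\nabla^2\phi-A)+\nabla^2h$. The middle term acts only on $S$ and has norm $O(\delta)$. The last term has norm $O(h)$. Therefore

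$$g^THg=(1+O(\delta))g_S^TAg_S,\quad\Pi Hg=Ag_S+O(\delta\|g_S\|),\quad(I-\Pi)Hg=O(h\|g\|).\tag{7}$$

For `GD-LS`, the Armijo condition is an equality at $\bar\eta$. Taylor's theorem and (7) give

$$\bar\eta=(1+O(\delta))\frac{2(1-c)\|g\|^2}{g_S^TAg_S}=(1+O(\delta))\eta^\circ(\xi).$$

For `GD-Polyak`, $\nabla\phi=g_S+O(\delta\|g_S\|)$ and $\|\Pi\theta-v^*\|\le C\delta$. Hence

$$\phi-\phi(v^*)=(1+O(\delta))\tfrac12g_S^TA^{-1}g_S=(1+O(\delta))h\|\xi\|^2.$$

Also $\|g\|^2=(1+O(\delta))2h\langle\xi,A\xi\rangle$. These give the same formula for $\bar\eta$.

Integrating (7) gives $g_S^+=(I-\eta A)g_S+O(\delta\eta\|g_S\|)$. By (7) and Lemma 9, both $\|g_\perp\|$ and $h$ change by a factor $1+O(\eta\|g\|)$. Since $(1+\eta)\eta\|g\|\le C\delta\eta$, the remaining claims follow. ∎

## Appendix C. The Limit Chain

**Proof of Lemma 2** Put $s=\rho\omega_t\in(0,1)$. Then $\eta_t\lambda=s(1+w_t^{-2})$, and

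$$w_{t+1}=B_s(w_t),\qquad B_s(w)=(1-s)w-s/w.$$

The map $B_s$ sends the upper half-plane to itself and fixes $\mathrm i$. For $x>0$, the function $e^{\mathrm ixB_s}$ is therefore bounded and holomorphic there. By Poisson's formula, its mean under the Cauchy law $\pi$ is its value $e^{-x}$ at $\mathrm i$. So $B_s$ preserves $\pi$.

Condition on $s$ and let $b=s\mu/\lambda$, so that $1-\eta_t\mu=((1-b)w_t^2-b)/w_t^2$. Poisson's formula also gives $\mathbb E_\pi\ln|w-z|=\ln|\mathrm i-z|$ when $\operatorname{Im}z\le0$. In particular, the denominator contributes zero.

If $b\le1$, the numerator is the product of the two factors $\sqrt{1-b}\,w\pm\sqrt b$. Each contributes $\ln|\sqrt{1-b}\,\mathrm i\pm\sqrt b|=0$. If $b>1$, its modulus is $|\sqrt{b-1}\,w+\mathrm i\sqrt b|^2$, which contributes $2\ln(\sqrt{b-1}+\sqrt b)>0$. The event $b>1$ has positive probability exactly when $\mu>\lambda/\rho$.

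The positive part of $\ln|1-\eta_t\mu|$ is at most $\ln(C(1+w_t^{-2}))$, which is integrable. The conditional means are nonnegative, so the negative part is integrable too. ∎

Given $s$, the inverse step is $(\lambda/s)\,w^2/(1+w^2)$. Under $\pi$ it has the arcsine law on $[0,\lambda/s]$.

**Proof of Lemma 3** Let $\mathbb P$ be the law of the stationary chain of Lemma 2. A finite path has positive, continuous density on the open set of paths with nonzero entries and admissible steps.

*Ergodicity.* Any $w,w'\ne0$ are joined by admissible paths of every large length. First multiply $w$ repeatedly by $1-\rho/2$ until it is tiny. Next multiply by $\pm1/2$ so that its sign is opposite to that of $w'$. Then jump to $w'$, which is admissible because $1+|w'/w|<\rho/w^2$ for tiny $w$. Hence the skeleton chain $(w_{jk})_{j\geq0}$ is irreducible, and so it is ergodic under $\mathbb P$.

*A favorable event.* Put $Y_\mu=\sum_{t<k}\ln|1-\eta_t\mu|$ and $\bar Y_\mu=\mathbb E[Y_\mu\mid w_0,w_k]$. Let

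$$G=\{Y_\mu<\bar Y_\mu\text{ for all neutral }\mu\}.$$

We claim that $\mathbb P(G)>0$. Take the steps $1/\mu$ for the $k-1$ eigenvalues $\mu\ne\lambda$, followed by any step in $(0,1/\lambda)$. These are admissible when $w_0>0$ is small, and the resulting endpoints $(w_0,w_k)$ fill an open set. Given such endpoints, the conditional density is positive near this path. All $Y_\mu$ with $\mu\ne\lambda$ tend to $-\infty$ as we approach it. Since $\bar Y_\mu$ is almost surely finite, the claim follows.

*Change of measure.* For $\beta\in(0,1/2)$, let

$$D=1+\beta\big(\mathbf 1_G-\mathbb P(G\mid w_0,w_k)\big).$$

Let $D_j$ be this function of the $j$-th segment of $k$ steps. Define $\mathbb Q$ to have density $\prod_{j<m}D_j$ on the first $m$ segments.

Since $\mathbb E[D\mid w_0,w_k]=1$, the skeleton has the same law under $\mathbb Q$ as under $\mathbb P$. Given the skeleton, the segments are independent, with laws that depend only on their endpoints. So the sequence of segments is stationary and ergodic under $\mathbb Q$.

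For neutral $\mu$, Lemma 2 gives

$$\mathbb E_{\mathbb Q}Y_\mu=\beta\,\mathbb E[\mathbf 1_G(Y_\mu-\bar Y_\mu)]\le-3\alpha\beta,$$

where $\alpha>0$ does not depend on $\beta$. Take $\alpha=1$ if no eigenvalue is neutral. For expanding $\mu$, Lemma 2 gives $\mathbb E_{\mathbb Q}Y_\mu\ge3\alpha\beta$ when $\beta$ is small. Fix such a $\beta<\zeta\alpha$. The cost of the change of measure is only quadratic:

$$\mathbb E_{\mathbb Q}\ln D\le\mathbb E(D-1)^2<\beta^2.$$

*The interval.* Put $\ell=\sqrt\rho/4$ and $a=\rho\lambda_{\min}/(6\lambda_{\max})$. Let $\mathcal I=[\ell,(1+a)\ell]$ and $\mathcal J=[(1-2a)\ell,(1-a)\ell]$. Let $F_m$ be the event that:

- $w_0\in\mathcal J$ and $w_{mk}\in\operatorname{int}\mathcal I$;
- $\sum_{t<mk}\ln|1-\eta_t\mu|$ is below $-2\alpha\beta m$ for neutral $\mu$ and above $2\alpha\beta m$ for expanding $\mu$.

By the ergodic theorem, the $\mathbb Q$-probability of the first condition converges in Cesàro mean to $\pi(\mathcal J)\pi(\mathcal I)>0$. The second condition, together with $\sum_{j<m}\ln D_j\le\beta^2m$, holds with $\mathbb Q$-probability tending to one. Thus $\mathbb P(F_m)\ge e^{-\beta^2m}/C$ for infinitely many $m$.

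Finally, any move from $\mathcal I$ to $\mathcal J$ has $\eta\lambda\in[a,3a]$. It is admissible, and all its multipliers $1-\eta\mu$ lie in $[1/2,1]$. Its transition density is bounded below on $\mathcal I\times\mathcal J$. So from any point of $\mathcal I$, one such move followed by $F_m$ has probability at least $e^{-\beta^2m}/C$. For a large such $m$, the lemma holds with $N=mk+1$ and $M=\alpha\beta m$. ∎

## Appendix D. Main Proofs

**Proof of Lemma 4** Outside $\mathcal O$ we have $\delta<\varepsilon^\zeta$, so Lemma 1(b) applies. If $S=\{0\}$, it shows that every point is in $\mathcal O$. Assume therefore that $S\ne\{0\}$.

A visit to $\mathcal O$ finishes the argument. **Every probability below is that of the stated event or an earlier visit to $\mathcal O$.** Write $\xi^\lambda$ for the projection of $\xi$ on $E_\lambda$.

*Step 0: transfer.* Suppose that the limit chain started at $\xi$ avoids zero and follows an open set $\mathcal U$ of $N$-step paths with probability greater than $p$. A path records both states and step sizes. Choose a compact set of $(\omega_0,\dots,\omega_{N-1})$, of probability greater than $p$, on which this happens.

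On this set, Lemma 1(b) and uniform continuity give the following. If $\varepsilon$ is small and the true process starts near $\xi$, it also follows $\mathcal U$, and it stays in a fixed annulus $1/R\le\|\xi_t\|\le R$. A finite cover makes the constants uniform over a compact set of starting points.

*Step 1: reaching an annulus.* Fix a large $R_0$. If $\|\xi\|<1/R_0$ and $\omega\ge1/2$, then $\eta\ge1/(C\|\xi\|^2)$ and

$$\|\xi^+\|\ge(\eta\lambda_{\min}/2-1)\|\xi\|\ge1.$$

If $\|\xi\|>R_0$, then $\eta\asymp\omega$ and $\eta\langle\xi,A\xi\rangle\le\frac{1+\rho}2\|\xi\|^2$. Taking the inner product of $\xi^+$ with $\xi$ gives $\|\xi^+\|\ge\frac{1-\rho}4\|\xi\|\ge1$. Moreover, $V=\langle\xi,A^{-1}\xi\rangle$ satisfies

$$V^+\le V-2\eta\|\xi\|^2+\eta^2\langle\xi,A\xi\rangle+C\delta\eta\|\xi\|^2\le(1-\omega/C)V.$$

By (6) and Lemma 9, $h\ge\varepsilon^C$, so $\|\xi\|\le\varepsilon^{-C}$. Hence, with probability at least $1/C$, the process reaches $1/R_0\le\|\xi\|\le R_0$ within $C\ln(1/\varepsilon)$ steps.

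Let $h_\star$ be the value of $h$ on arrival. By Lemma 1(a) and (2), $\varepsilon/C\le h_\star\le C\varepsilon^{2\zeta}$. Set

$$r=\varepsilon^{-\zeta/2}\sqrt{h_\star},\qquad\text{so that}\qquad\sqrt\varepsilon\le r\le C\varepsilon^{\zeta/2}.$$

Each step changes $\ln h$ by $O(\varepsilon^\zeta)$, so $h\asymp h_\star$ for the next $O(\ln(1/\varepsilon))$ steps. During this time, in any fixed annulus,

$$\delta\le C\sqrt{h_\star}=o(r).\tag{8}$$

*Step 2: good blocks.* Call $\xi$ *$\lambda$-ready* if $\|\xi^\lambda\|\in\mathcal I$ and $\|\xi^\mu\|\le r_1$ for all $\mu\ne\lambda$. By Lemma 3 and Step 0, we can fix $r_1\le1/(kR_0)$ and $R\ge R_0$ so that the following holds for every $\lambda$, with $N$ and $M$ from that lemma.

From a $\lambda$-ready state, with probability greater than $e^{-\zeta M}$, the next $N$ steps form a *good block*. This means that they stay in $1/R\le\|\xi\|\le R$, end with $\|\xi^\lambda\|\in\mathcal I$, and satisfy the product bounds of Lemma 3. By (8), over a good block,

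$$\|\xi^\mu_{\rm end}\|=\Big(\prod_t|1-\eta_t\mu|\Big)\|\xi^\mu_{\rm start}\|+o(r).\tag{9}$$

*Step 3: becoming ready.* Let $K_\lambda=\{\xi:\|\xi\|\le R,\ \|\xi^\lambda\|\ge r_1\}$. Step 1 ends in one of these compact sets. From any point of $K_\lambda$, the following steps of the limit chain are admissible.

First repeat the step $\rho/(2\lambda_{\max})$ until $\|\xi\|$ is tiny. Then take the steps $1/\mu$ for $\mu\ne\lambda$, which leaves a tiny nonzero vector in $E_\lambda$. Finally jump, as in App. C, to a vector whose norm is the midpoint of $\mathcal I$.

Every neighborhood of this path has positive probability. By Step 0, the true process goes from $K_\lambda$ to a $\lambda$-ready state within $C$ steps, with probability at least $1/C$.

*Step 4: shrinking the other components.* Let $m=\lceil\ln(1/r)/M\rceil$. Require successive blocks to be good for as long as they start from $\lambda$-ready states. By (9), the neutral components stay below $r_1$ at the ends of blocks, and after $m$ blocks they are at most $2r$. Readiness can be lost only by entering $K_\mu$ for an expanding $\mu>\lambda$.

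Suppose the state is still ready after $m$ blocks, and some expanding component exceeds $2r$. By (9), each further good block multiplies that component by at least $e^{M/2}$. Readiness is then lost within $2m$ more blocks.

Thus, with probability at least $e^{-3\zeta Mm}\ge r^{3\zeta}/C$, one of two things happens within $3m$ blocks:

- the process reaches a $\lambda$-ready state whose other components are all at most $2r$;
- the process enters $K_\mu$ for some $\mu>\lambda$.

In the second case, return to Step 3 with $\mu$. The eigenvalue increases each time, so there are at most $k$ rounds. The first outcome is therefore reached within $C\ln(1/\varepsilon)$ steps, with probability at least $r^{3k\zeta}/C$.

*Step 5: cancelling the last component.* At that state $2\le\bar\eta\lambda\le C$, because $\mathcal I$ is a compact subset of $(0,\sqrt\rho/2]$. So $|1-\eta\lambda|\le r$ has probability at least $r/C$. On this event, (8) gives $\|\xi^+\|\le Cr$. If the new point were outside $\mathcal O$, Lemma 1(a) would give, at that point,

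$$\delta^2\ge\frac{h_\star}{C(r^2+h_\star)}\ge\frac{\varepsilon^\zeta}{C}>\varepsilon^{2\zeta},$$

which is a contradiction. The total probability is at least $r^{1+3k\zeta}/C\ge\varepsilon^{1/2+2k\zeta}$ for small $\varepsilon$. ∎

**Proof of Theorem 5** Suppose first that $Z^+=\emptyset$. Apply (5) with $u=v^*+(I-\Pi)\theta_0$. The iterates are bounded, so $\Delta_t\asymp\|\theta_t-u\|^2$. The squared distance contracts by a factor $1-\omega_t/C$ at each step. Hence $\mathbb E\Delta_t$ decays geometrically and $\mathbb E\tau(\varepsilon)=O(\ln(1/\varepsilon))$.

Now let $Z^+\ne\emptyset$ and fix $\zeta$. Call a step $t<\tau(\varepsilon)$ *productive* if $\eta_t\Delta_t=\omega_t\delta_t^2\ge\varepsilon^{2\zeta}/2$. By (6), there are at most $C\varepsilon^{-2\zeta}\ln^2(1/\varepsilon)$ productive steps.

Split time into windows of length $C\ln(1/\varepsilon)$. Consider a window that starts before $\tau(\varepsilon)$. By Lemma 4 and $\Pr(\omega\ge1/2)>0$, it contains $\tau(\varepsilon)$ or a productive step with conditional probability at least $\varepsilon^{1/2+2k\zeta}/C$. Summing over windows gives

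$$\mathbb E\tau(\varepsilon)\le C\varepsilon^{-1/2-(2k+2)\zeta}\ln^3(1/\varepsilon).$$

Since $\zeta$ is arbitrary, $\mathbb E\tau(\varepsilon)\le\varepsilon^{-1/2-o(1)}$. In both cases, Markov's inequality and the Borel–Cantelli lemma along $\varepsilon=2^{-j}$ give the almost sure bound. ∎

**Proof of Theorem 6** The first bound follows from Theorem 5 and Lemma 9(c).

For the second, let $\tau_j=\tau(e^{-j})$ and $u_j=u(e^{-j})$, so that $u_{j+1}=u_j+u^*/\gamma$. By Lemma 9(c), $\Pi\theta_{\tau_j}$ is bounded and $\langle z,\theta_{\tau_j}\rangle\ge j-C$ for all $z\in Z^+$. Lemma 9(a) then gives $\langle\theta_{\tau_j}-u_j,u^*\rangle\ge-C$. With (5), for $\tau_j\le t\le\tau_{j+1}$,

$$\|\theta_t-u_{j+1}\|^2\le\|\theta_{\tau_j}-u_{j+1}\|^2\le\|\theta_{\tau_j}-u_j\|^2+C.$$

By induction, the left side is at most $C(j+1)$. It remains to note that $j\le L_T<j+1$ when $\tau_j\le T<\tau_{j+1}$. ∎

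## Appendix E. Lower Bounds

**Proof of Theorem 7** In all three parts $\Delta_t$ decreases to zero, by Theorem 5 or by (2) and (6). So we consider times with $\Delta_t\le1$. The segment from $\theta$ to $\theta-\bar\eta g$ then lies in $\{\Delta\le1\}$.

Lemma 9(c) gives $\Delta\le C\|g\|$, so by (2) the segment has bounded length. Thus $h$ and $\|g_\perp\|$ vary by bounded factors along it. The Armijo condition and $\nabla^2f\succeq\Pi/C$ give

$$\bar\eta\le C(1+\|\xi\|^{-2}).\tag{10}$$

Let $\tilde h(\theta)=h(v^*+(I-\Pi)\theta)\asymp h(\theta)$. One step changes $\ln\tilde h$ by at most $C\eta\|g_\perp\|\le C\min\{1,\eta\tilde h\}$. So $1/\tilde h$ grows by at most $C\eta$. For any $t_0$ with $\Delta_{t_0}\le1$, it follows that

$$1/\Delta_T\le C\Big(1/h_{t_0}+\sum_{t_0\le t<T}\eta_t\Big).\tag{11}$$

(a) Let $\psi(\eta)=\langle\nabla f(\theta-\eta g),g_S\rangle/\|g_S\|^2$. On $[0,\bar\eta]$ we have $\psi'\le-1/C+Ch/\|\xi\|$. Call a point with $\Delta\le1$ *regular* if $\|\xi\|\ge C_1h$, where $C_1$ is large enough that $\psi'\le-1/(2C)$ there.

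At a regular point, (2) and Lemma 1(a) give $\bar\eta\|\xi\|\ge1/C$. Also $\|\xi^+\|\ge|\psi(\eta)|\,\|\xi\|/C$. Since $\omega$ has a bounded density, for every $r>0$,

$$\Pr(\|\xi^+\|\le r\mid\theta)\le\frac{Cr}{\bar\eta\|\xi\|}\le Cr.\tag{12}$$

In particular, the next point is irregular with probability at most $Ch_t$. By Theorem 5, $\sum_th_t<\infty$ almost surely. The conditional Borel–Cantelli lemma shows that the iterates are eventually all regular or eventually all irregular.

In the irregular case, Lemma 1(a) gives $\bar\eta\ge1/(Ch)$ and $\Delta\le Ch$, while $\|g\|\ge h/C$. The Armijo condition yields $\Delta_{t+1}\le(1-\omega_t/C)\Delta_t$. This is geometric decay.

For the regular case, fix $0<b<1/2$. By (10) and (12),

$$\mathbb E\big[\mathbf 1\{\theta_t\text{ regular}\}\,\eta_{t+1}^b\big]\le C_b.$$

Markov's inequality and Borel–Cantelli along dyadic $T$ give $\sum_{t<T}\eta_t^b\le T^{1+o(1)}$. Hence $\sum_{t<T}\eta_t\le T^{1/b+o(1)}$. Letting $b\uparrow1/2$ in (11) gives $\Delta_T\ge T^{-2-o(1)}$, which matches Theorem 5.

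(b) Write $\theta=(v,y)$. Here $f=\phi(v)+h(y)$, with $\phi'(v)=\frac13\tanh(v/2)$ and $h(y)=\frac13\ln(1+e^{-y})$. The Hessian has no cross term, so $\psi'=-\phi''<0$. It follows that $v_t\ne0$ for all $t$ almost surely. When $\Delta\le1$ we have $\psi'\le-1/C$, and so

$$\mathbb E\big[\|g_S^+\|^{-1/2}\mid\theta\big]\le C_2\,\bar\eta^{-1/2}\|g_S\|^{-1/2}.$$

Start the process $\|g_S(\theta_t)\|^{-1/2}$ at a fixed time with $\Delta\le1$, condition on the state at that time, and stop it when $\bar\eta_t<C_2^2$. It is a nonnegative supermartingale, so it is almost surely bounded. In the irregular case, however, $\bar\eta_t\to\infty$ and $g_S(\theta_t)\to0$. That case therefore has probability zero.

(c) Each $v_t$ is the image of $v_0$ under a composition of maps $v\mapsto v-2^m\phi'(v)$. There are countably many such compositions, and each is analytic and nonconstant. So, outside a countable set of $v_0$, we have $v_t\ne0$ for all $t$.

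Since $v_t\to0$, we have $v_{t+1}/v_t=1-(1+o(1))\eta_t/6$. For large $t$, this has modulus at least $1/4$ because $\eta_t$ is a power of $2$. The modulus is at least $3/2$ if $\eta_t\ge16$. The normalizer $\|g_\perp\|=|h'(y_t)|$ is nonincreasing.

Thus, for large $t$, $\|\xi_{t+1}\|\ge\|\xi_t\|/5$ always, and $\|\xi_{t+1}\|\ge\|\xi_t\|$ whenever $\eta_t\ge16$. By Lemma 1(a), for large $t$ we have $\eta_t\ge16$ whenever $\|\xi_t\|$ is below a fixed constant. Hence $\inf_t\|\xi_t\|>0$. The steps are then bounded by (10), and (11) gives $\Delta_T=\Omega(1/T)$. ∎
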